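# Projected metastable Markov processes are hidden Markov models: How many hidden states are needed?

Claude

*Autonomous unpublished manuscript*

A projected Markov model (PMM) describes a stationary reversible Markov process that is seen through $N$ observable states. If its propagator has only $m$ nonzero eigenvalues, all positive, the observed dynamics are known to form an $m$-dimensional observable operator model. Hidden Markov models (HMMs), in contrast, have been treated as approximations that need further assumptions. Here we show that every such PMM is exactly a reversible HMM with the same eigenvalues and at most $N[m(m+1)/2-1]+1$ hidden states. For each fixed $m\ge5$, the coefficient of $N$ is optimal for reversible HMMs as $N\to\infty$. For large $m$, and $N$ between $m^2$ and any fixed power of $m$, the worst case requires $(Nm^2)^{1-o(1)}$ states even if the HMM is irreversible and only approximate. For any summable nonnegative spectrum, $Nm(m+1)/2$ states suffice up to an error controlled by the sum of the neglected eigenvalues.

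## I. INTRODUCTION

Molecular kinetics are usually recorded through a few clusters or a binned experimental signal. The recorded process has memory, which limits the accuracy of Markov state models.[1] Projected Markov models (PMMs) avoid this problem by assuming Markovianity only in the full state space.[2]

Two finite descriptions of a PMM with $m$ slow processes have been proposed. In Ref. 2, a hidden Markov model (HMM) with $m$ states was derived under the additional assumption that the metastable states are separated by unpopulated transition regions. Wu, Prinz, and Noé[3] removed this assumption by passing to observable operator models (OOMs).[4] An OOM of dimension $m$ is exact as soon as the fast processes have decayed. Its parameters are not probabilities, however, and they do not define a kinetic network.

There are OOMs that no finite HMM can reproduce.[4–6] One might therefore expect that an exact description of a PMM requires giving up the network. We ask whether this is so. Can an exact HMM be recovered by allowing more than $m$ hidden states, and if so, how many are needed?

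We find that about $Nm^2/2$ hidden states always suffice for $N$ observable states, with detailed balance and all relaxation time scales preserved. This follows from a short quadrature argument. Most of our work goes into showing that the count cannot be reduced in general. For reversible HMMs and $m\ge5$, we determine the exact asymptotic cost per observable state. For arbitrary and approximate HMMs, we determine the exponents when $m$ is large and $N\ge m^2$ is polynomial in $m$. For this class of systems, the advantage of OOMs in descriptive power is thus one of size only.

## II. PROJECTED AND HIDDEN MARKOV MODELS

We use the setting of Ref. 3 at one fixed lag time, which is our unit of time. All processes are stationary.

a. *State evolution model*: Let $\{x_t\}$ be a reversible Markov chain on $\Omega$ with stationary distribution $\mu$. Its transition density with respect to $\mu$ is

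$$k(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x'),\qquad 1=\lambda_1>\lambda_2\ge\dots\ge0,\qquad\sum_i\lambda_i<\infty, \tag{1}$$

where the $\psi_i$ are orthonormal in $L^2(\mu)$ and $\psi_1=1$. The model is *$m$-metastable* if $\lambda_m>0=\lambda_{m+1}$.

b. *Observation model*: In state $x$, the symbol $y\in\{1,\dots,N\}$ is observed with probability $\chi_y(x)$. Define

$$f=(\sqrt{\lambda_1}\psi_1,\dots,\sqrt{\lambda_m}\psi_m)^\top,\qquad A_y=\int\chi_y\,ff^\top\,d\mu, \tag{2}$$

and $e=(1,0,\dots,0)^\top$. Then $\sum_yA_y=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. The projected eigenfunctions form the matrix $Q$ with entries $q_{yi}=\int\chi_y\psi_i\,d\mu=(A_ye)_i/\sqrt{\lambda_i}$.

In the $m$-metastable case, $k(x,x')=f(x)\cdot f(x')$. Since $e\cdot f=1$, integration over the hidden path gives

$$\Pr(y_1,\dots,y_L)=e^\top A_{y_1}\cdots A_{y_L}e. \tag{3}$$

This is the OOM of Ref. 3 in a symmetric basis. If $\operatorname{rank}Q=m$, it can be estimated from the two-step correlation matrices[3]

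$$C^{(y)}_{pp'}=\Pr(y_{t-1}=p,\ y_t=y,\ y_{t+1}=p'). \tag{4}$$

c. *Hidden Markov models*: An HMM with $r$ states consists of a transition matrix $T$, a positive stationary vector $\pi$, and output probabilities $b_i(y)$ that depend on the current hidden state $i$. It is *reversible* if $\pi_iT_{ij}=\pi_jT_{ji}$. We measure its error on windows of length $L$ by the total variation distance

$$d_L=\frac12\sum_{y_1,\dots,y_L}\left|\Pr\nolimits_{\rm HMM}(y_1,\dots,y_L)-\Pr\nolimits_{\rm PMM}(y_1,\dots,y_L)\right|. \tag{5}$$

The HMM is *exact* if $d_L=0$ for all $L$. Throughout, $D=m(m+1)/2$ denotes the dimension of the space of symmetric $m\times m$ matrices.

## III. REPRESENTATION OF PROJECTED MARKOV MODELS BY HIDDEN MARKOV MODELS

### A. Exact conversion

Our first conclusion is the following. *Every $m$-metastable PMM with $N$ symbols has an exact reversible HMM with*

$$r\le N(D-1)+1 \tag{6}$$

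*states. This HMM is itself $m$-metastable, with the same $\Lambda$ and $Q$.*

The reason is that Eq. (3) depends on $\mu$ only through finitely many integrals, which can be replaced by finite sums. In Appendix A we find $r\le N(D-1)+1$ vectors $u_i$ in the essential range of $f$, and weights $w_{yi}\ge0$, such that

$$A_y=\sum_iw_{yi}u_iu_i^\top,\qquad e\cdot u_i=1,\qquad u_i\cdot u_j\ge0. \tag{7}$$

After discarding vectors with zero total weight, set

$$\pi_i=\sum_yw_{yi},\qquad T_{ij}=(u_i\cdot u_j)\,\pi_j,\qquad b_i(y)=w_{yi}/\pi_i. \tag{8}$$

We have $\sum_j\pi_ju_ju_j^\top=\Lambda$, and hence $\sum_j\pi_ju_j=\Lambda e=e$. Thus $\pi$ and the rows of $T$ are probability vectors, and detailed balance is evident. Summing over hidden paths gives Eq. (3).

The matrix $T$ has rank $m$. The functions $i\mapsto(u_i)_l/\sqrt{\lambda_l}$ are orthonormal eigenfunctions with eigenvalues $\lambda_l$, and their projections are $q_{yl}$. This proves the statement.

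### B. Fast processes that have not decayed

In practice the remaining eigenvalues are small but not zero. The construction is stable in this situation (see Appendix B).

*For any PMM satisfying (1) and any $m$, let $\epsilon_m=\sum_{i>m}\lambda_i$. There is a reversible HMM with at most $ND$ states such that, for all $i$ and $L$,*

$$|\hat\lambda_i-\lambda_i|\le2\epsilon_m,\qquad d_L\le5\epsilon_m\left(L+\frac1{1-\lambda_2}\right). \tag{9}$$

Here $\hat\lambda_i$ are the eigenvalues of $T$ in decreasing order, continued by zeros. No further condition on the eigenfunctions or the observation model is required.

*Remark 1.* These are existence statements, and the constructions use the eigenfunctions. They show that an HMM of the stated size has no modeling error, or a controlled one. They do not guarantee that likelihood maximization finds it.

### C. Comparison with other results

Heller[7] characterized the OOMs that are finite HMMs by the existence of an invariant polyhedral cone. Sufficient conditions of mixing type are given in Ref. 8. For general OOMs, the dimension and the number of symbols do not bound the number of hidden states.[9] Reduced-rank HMMs[10] go in the direction opposite to ours, from a finite hidden chain to a smaller linear model.

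Approximations of continuous dynamics by finite models are known for diffusions under drift conditions[11] and for metastable chains with weak noise.[12] Aznagulov[13] recently obtained sharp state counts for reversible chains that reproduce two prescribed relaxation modes under a geometric constraint. Equation (6) concerns the entire observed path law.

The quadrature theorem that we use is classical.[14] Its combination with a bound on the residual trace, used for Eq. (9), is taken from the kernel quadrature of Hayakawa, Oberhauser, and Lyons.[15]

The number $D-1$ also occurs in a theorem of Barioli and Berman,[16] as the largest number of nonnegative symmetric rank-one terms needed for a single completely positive matrix of rank $m\ge2$. That theorem does not give a lower bound proportional to $N$, because a hidden state may emit many symbols and so serve many matrices $A_y$ at once.

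## IV. LOWER BOUNDS ON THE NUMBER OF HIDDEN STATES

### A. Reversible hidden Markov models

Let $R(m,N)$ be the smallest $r$ such that every $m$-metastable PMM with $N$ symbols has an exact reversible HMM with at most $r$ states.

*For all $N>m\ge2$,*

$$R(m,N)\ge(N-m)\lfloor m^2/4\rfloor, \tag{10}$$

*and for every fixed $m\ge5$,*

$$\lim_{N\to\infty}\frac{R(m,N)}N=\frac{m(m+1)}2-1. \tag{11}$$

*The PMMs giving these lower bounds can be chosen with $\operatorname{rank}Q=m$ and with $\lambda_m$ arbitrarily close to one. The bounds apply to every reversible HMM that reproduces their matrices $C^{(y)}$.*

Thus $R(m,N)$ is of order $Nm^2$ whenever $N\ge2m\ge4$, and slow relaxation alone does not make a small reversible HMM exact.

The proofs are in Appendices C and D. A few "probe" symbols force the states of any reversible HMM to correspond to vectors in a prescribed polyhedral cone. Every other symbol is assigned a quadric that touches this cone along its own finite set of rays, so that hidden states cannot be shared. Each facet of the cone costs one probe. For Eq. (11) we therefore use a deformed product of two polytopes, which has many more vertices than facets.

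*Remark 2.* The example for Eq. (10) has an exact irreversible HMM with at most $m^2$ states, whatever the value of $N$ (Appendix C). Imposing detailed balance on the hidden chain can therefore cost an unbounded factor, even though the data come from a reversible process.

### B. Arbitrary and approximate hidden Markov models

Remark 2 suggests that irreversible HMMs, or approximate ones, might always be much smaller. This is false.

*Fix $0<\varepsilon<1$ and $A\ge2$. There is a window length $L$, depending only on $\varepsilon$, with the following property. For all sufficiently large $m$ and all $N$ with $m^2\le N\le m^A$, there is an $m'$-metastable PMM, with $m'\le m$ and at most $N$ symbols, for which every $r$-state HMM satisfies*

$$r\le(Nm^2)^{1-\varepsilon}\quad\Longrightarrow\quad d_L\ge1-\varepsilon. \tag{12}$$

By Eq. (6), the same PMM has an exact reversible HMM with fewer than $Nm^2$ states. The best attainable error thus falls from almost one to zero within a factor $(Nm^2)^\varepsilon$ in model size.

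The proof is in Appendix E. Its building block is a matrix whose entries are a squared polynomial of an inner product. Kwan, Sauermann, and Zhao[17] used matrices of this type to separate rank from nonnegative rank. We need a version that tolerates errors and can be built into a reversible chain with nonnegative spectrum.

## V. APPLICATIONS

### A. Diffusion in a box

Consider Brownian dynamics in a smooth potential on a closed box in $\mathbb R^d$ with reflecting walls. The three-well potential of Ref. 3 provides an example with $d=2$.

The stationary density is bounded above and below. Comparison with the Neumann Laplacian by the min-max principle therefore gives $\lambda_i\le\exp[-c_0(i-1)^{2/d}]$. For $r\ge N$, apply Eq. (9) with $m=\lfloor\sqrt{r/N}\rfloor$. This yields a reversible HMM with at most $r$ states and

$$\sup_i|\hat\lambda_i-\lambda_i|+\sup_L\frac{d_L}L\le C\exp\left[-c\,(r/N)^{1/d}\right]. \tag{13}$$

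The positive constants depend on the dynamics and the lag time, but not on the observation model. An error $\varepsilon$ per step is thus reached with $O(N\log^d(1/\varepsilon))$ hidden states, however poorly the clusters are placed.

### B. Nonnegative rank of a squared matrix

The nonnegative rank $\operatorname{rank}_+X$ is the least number of nonnegative rank-one matrices that sum to $X$. Beasley and Laffey[18] proved that $\operatorname{rank}_+(X^2)\le(\operatorname{rank}X)^2$ for nonnegative $X$, and conjectured that the exponent 2 could be replaced by 1. Gillis and Glineur[19] gave a counterexample with $\operatorname{rank}X=3$ and $\operatorname{rank}_+(X^2)=4$.

The construction in Appendix E shows that the exponent cannot be lowered at all. *For every $\varepsilon>0$ and all sufficiently large $m$, there is a nonnegative square matrix $X$ with*

$$\operatorname{rank}X\le m,\qquad\operatorname{rank}_+(X^2)\ge m^{2-\varepsilon}. \tag{14}$$

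## VI. CONCLUSIONS

The assumption that makes an $m$-dimensional OOM exact also makes a finite reversible HMM exact. Its hidden states are quadrature points in the space of slow eigenfunctions, and there may have to be many more of them than there are slow processes. The number of hidden states needed to fit a signal should therefore not be read as a count of metastable conformations. In the worst case it grows in proportion to the number of bins.

Our lower bounds are worst-case statements for discrete-time chains. We have not determined the constant in Eq. (11) for $m<5$, nor the optimal size of irreversible HMMs outside the range of Eq. (12). It also remains to find an efficient way of computing the decomposition (7) from an estimated OOM.

## APPENDIX A: PROOF OF Eq. (7)

We use Richter's theorem.[14] The integral of an integrable map into a finite-dimensional space, with respect to a finite positive measure, is a finite nonnegative combination of values of the map. The points can be taken from any prescribed set of full measure.

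Under assumption (1), the vector $(\sqrt{\lambda_i}\psi_i(x))_{i\ge1}$ belongs to $\ell^2$ almost surely. Let $\mathcal F$ be the support of its distribution, which has full measure. Every $u\in\mathcal F$ has first coordinate one. Moreover, $u\cdot v\ge0$ for all $u,v\in\mathcal F$. Otherwise $k$ would be negative on a product of two sets of positive measure.

In the $m$-metastable case, $\mathcal F\subset\mathbb R^m$. Apply Richter's theorem to each measure $\chi_y\mu$ and pool the points. This gives Eq. (7) with some finite list $u_0,u_1,\dots$ in $\mathcal F$.

For each $y$, the admissible weight vectors form a compact set, because their entries sum to $e^\top A_ye$. Choose one that maximizes $w_{y0}$. By Carathéodory's theorem, $A_y-w_{y0}u_0u_0^\top$ is a positive combination of linearly independent matrices $u_iu_i^\top$ with $i\ne0$.

If there were $D$ of these matrices, they would form a basis. We could then increase $w_{y0}$ slightly while keeping their coefficients positive, a contradiction. Each symbol therefore needs at most $D-1$ points in addition to the common point $u_0$.

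## APPENDIX B: PROOF OF Eq. (9)

Write $\epsilon=\epsilon_m$. The case $\epsilon=0$ follows from Eq. (6), so assume $\epsilon>0$.

**Construction.** Split $u\in\mathcal F$ into its first $m$ coordinates $u'$ and the remainder $u''$. For each $y$, apply Richter's theorem to $(u'u'^\top,|u''|^2)$ with the measure $\chi_y\mu$. On the resulting points, minimize $\sum w_i|u_i''|^2$ subject to $w_i\ge0$ and $\sum w_iu_i'u_i'^\top=A_y$. A basic optimal solution of this linear program has at most $D$ positive weights. Make each of these points a hidden state that emits $y$.

Taking all symbols together, we have at most $ND$ states, with $\sum w_i=1$ and $\sum w_i|u_i''|^2\le\epsilon$. Put $s_i=\sqrt{w_i}$ and

$$G^0_{ij}=s_is_j\,u_i'\cdot u_j',\qquad E_{ij}=s_is_j\,(u_i''\cdot u_j''+\epsilon). \tag{B1}$$

The nonzero eigenvalues of $G^0$ are $\lambda_1,\dots,\lambda_m$, and $G^0s=s$. The matrix $E$ is positive semidefinite with trace at most $2\epsilon$. Hence both $E$ and its entrywise absolute value $|E|$ have Frobenius norm at most $2\epsilon$.

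The entries of $G^0+E$ are positive. Let $\rho\in[1,1+2\epsilon]$ be its largest eigenvalue and $a$ the corresponding positive unit eigenvector. With $G=(G^0+E)/\rho$, define the reversible chain

$$\pi_i=a_i^2,\qquad T_{ij}=G_{ij}a_j/a_i.$$

**Eigenvalues.** Weyl's inequalities give $\lambda_i/(1+2\epsilon)\le\hat\lambda_i\le\lambda_i+2\epsilon$ for $i\le m$. For $i>m$, both $\hat\lambda_i$ and $\lambda_i$ lie in $[0,2\epsilon]$. This proves the first bound.

**Paths.** The component of $a$ orthogonal to $s$ satisfies $(\rho-G^0)a^\perp=(Ea)^\perp$. As $a\cdot s\ge0$,

$$|a-s|\le\sqrt2\,|a^\perp|\le\frac{2\sqrt2\,\epsilon}{1-\lambda_2}. \tag{B2}$$

Suppose that a nonnegative kernel $K$ has $L^2$ operator norm at most one, and that the kernel $|K'-K|$ has norm at most $\gamma$. Form path weights from $L-1$ factors $K$, or $K'$, with the same nonnegative unit vector at both ends. Expanding $K'=K+(K'-K)$ in each factor shows that the two path weights differ in $L^1$ by at most $(1+\gamma)^{L-1}-1$. We use this twice.

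1. For $K=k$ and $K'(x,x')=f(x)\cdot f(x')$, with end vector $1$, the Hilbert–Schmidt norm allows $\gamma=\epsilon$.
2. For $K=G$ and $K'=G^0$, with end vector $s$, we have $|G^0-G|\le(\rho-1)G+|E|$. This allows $\gamma=4\epsilon$.

In both cases, $K'$ assigns the weight $e^\top A_{y_1}\cdots A_{y_L}e$ to an observed sequence. The HMM has kernel $G$ and end vector $a$, and replacing $s$ by $a$ costs at most $2|a-s|$ in $L^1$. Therefore

$$2d_L\le[\exp(L\epsilon)-1]+[\exp(4L\epsilon)-1]+\frac{4\sqrt2\,\epsilon}{1-\lambda_2}.$$

For $L\epsilon\le1/5$, the claim follows from $\exp(x)-1\le2x$ on $[0,1]$. For $L\epsilon>1/5$ it is trivial.

## APPENDIX C: PROOF OF Eq. (10)

We first give a general criterion, which is also used in Appendix D.

### 1. Models defined by vectors

Let finitely many vectors $v_x$ span $\mathbb R^m$, and give each a symbol. Suppose that their Gram matrix is entrywise nonnegative and irreducible. Rescale all vectors by a common factor so that its largest eigenvalue is one, and let $(\sqrt{\mu_x})$ be the positive unit eigenvector.

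Then $k(x,x')=v_x\cdot v_{x'}/\sqrt{\mu_x\mu_{x'}}$ defines an $m$-metastable PMM. Its nonzero eigenvalues are those of $\sum_xv_xv_x^\top$. In a suitable orthonormal eigenbasis of this matrix, $f(x)=v_x/\sqrt{\mu_x}$. Hence

$$A_y=\sum_{x\mapsto y}v_xv_x^\top,\qquad A_ye=\sum_{x\mapsto y}\sqrt{\mu_x}\,v_x, \tag{C1}$$

where the sums run over the vectors with symbol $y$.

### 2. A criterion that prevents sharing

Let $g_1,g_2,\dots$ be finitely many vectors spanning $\mathbb R^m$, and let

$$\mathcal K=\{h:g_p\cdot h\ge0\text{ for all }p\}.$$

Suppose that we have quadratic forms $Z_y$ with the following properties.

1. Each $Z_y$ is nonnegative on $\mathcal K$.
2. Its zeros in $\mathcal K$ are the rays through a finite set $U_y$.
3. Different forms have no zero ray in $\mathcal K$ in common.

Let $D_y$ be the dimension of the span of $\{uu^\top:u\in U_y\}$. Only finitely many subspaces are spanned by fewer than $D_y$ of these matrices. We can therefore choose the lengths of the vectors in $U_y$ so that $\sum_{u\in U_y}uu^\top$ lies in none of these subspaces. The use of finitely many zeros of a copositive form to control factorizations is familiar from the theory of completely positive matrices.[20]

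Consider a model as in part 1 in which each $g_p$ has its own probe symbol $p$, and each set $U_y$ has its own symbol $y$. The vectors of a symbol may be multiplied by a common positive factor, and further symbols may be present. Since the $g_p$ span $\mathbb R^m$, Eq. (C1) gives $\operatorname{rank}Q=m$. We claim that every reversible HMM with the same matrices $C^{(y)}$ has

$$r\ge\sum_yD_y. \tag{C2}$$

To prove this, rescale the probes so that $g_p=A_pe$. Put $F_i(p)=\sum_jT_{ij}b_j(p)$. For probes $p,p'$ and any symbol $y$, detailed balance gives

$$g_p^\top A_yg_{p'}=C^{(y)}_{pp'}=\sum_i\pi_ib_i(y)F_i(p)F_i(p'). \tag{C3}$$

If $\sum_pc_pg_p=0$, multiply (C3) by $c_pc_{p'}$ and sum over $p$, $p'$, and all symbols $y$. The result is $\sum_i\pi_i[\sum_pc_pF_i(p)]^2=0$. Each $F_i$ thus obeys every linear relation among the $g_p$, so $F_i(p)=g_p\cdot h_i$ for some vector $h_i$. Since $F_i\ge0$, we have $h_i\in\mathcal K$.

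Equation (C3) now implies

$$A_y=\sum_i\pi_ib_i(y)\,h_ih_i^\top. \tag{C4}$$

Regard $Z_y$ as a linear functional on symmetric matrices. It vanishes at $A_y$ and is nonnegative on every term of (C4). Every nonzero $h_i$ with $b_i(y)>0$ therefore lies on a ray of $U_y$. By our choice of lengths, at least $D_y$ such rays occur. The rays for different $y$ are distinct, which proves (C2).

### 3. The orthant

Take the coordinate vectors $e_1,\dots,e_m$ as probes. Split the coordinates into sets $I$ and $J$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Number the remaining symbols by $y=1,\dots,N-m$, and set

$$Z_y(h)=\Big(y\sum_{i\in I}h_i-\sum_{j\in J}h_j\Big)^2+\sum_{i<i'\text{ in }I}h_ih_{i'}+\sum_{j<j'\text{ in }J}h_jh_{j'}.$$

The zero rays in the orthant pass through $e_i+ye_j$ with $i\in I$ and $j\in J$. This is the bipartite pattern of Ref. 21. Each corresponding matrix $uu^\top$ has its own off-diagonal entry, so $D_y=\lfloor m^2/4\rfloor$.

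The Gram matrix is nonnegative and irreducible, and (C2) gives Eq. (10). Shrinking all vectors other than the probes makes $\sum_xv_xv_x^\top$ tend to the identity. Hence $\lambda_m$ can be made arbitrarily close to one.

All vectors in this example have nonnegative coordinates. The transition matrix therefore factors into two stochastic matrices through an intermediate variable with $m$ values. Pairs of consecutive intermediate variables form the HMM of Remark 2.

## APPENDIX D: PROOF OF Eq. (11)

The upper bound follows from Eq. (6). For the lower bound, we construct a polytope $\mathcal P$ of points $(x,w)\in\mathbb R^2\times\mathbb R^{m-3}$. The cone $\mathcal K$ will be generated by the vectors $(1,x,w)$. Quadratic forms on $\mathbb R^m$ then correspond to polynomials of degree at most two in $(x,w)$, which we call quadratics.

### 1. The two factors

Fix integers $n_1,n_2\ge2$. Choose distinct centers $c_I\in\mathbb R^2$, $I\le n_1$, of norm $1/2$, and put $z_I(x)=1-|x-c_I|^2$. At $x=-c_I$, the quadratic $z_I$ vanishes and all the others are positive. Each circle $z_I=0$ therefore has a relatively open patch on which the other $z_{I'}$ are positive.

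Define quadratics $z'_J(w)$, $J\le n_2$, and patches in $\mathbb R^{m-3}$ in the same way. Let $s(w)=1/2+w_1/4$, which lies in $(0,1)$ on all the balls $z'_J\ge0$.

Since $m-3\ge2$, a quadratic that vanishes on a nonempty relatively open part of the sphere $z'_J=0$ is a multiple of $z'_J$. By finite dimensionality, a finite subset of that part has the same property, and the property survives small perturbations on the sphere. In patch $J$ we can thus choose:

- a finite set $W_J$ with this property, on which $s$ has a unique maximizer $w_J^\circ$;
- a further point $w_J^*$ with $s(w_J^*)>s(w_J^\circ)$.

Move each $w_J^*$ slightly into the interior of its ball. Let $W$ consist of all the sets $W_J$ and all the points $w_J^*$. Define

$$\beta_J=\frac{s(w_J^*)-s(w_J^\circ)}{z'_J(w_J^*)},\qquad\Delta_J(w)=\beta_Jz'_J(w)+s(w_J^\circ)-s(w). \tag{D1}$$

As the displacements tend to zero, $\beta_J\to\infty$, while $z'_J$ stays bounded away from zero at the points from other patches. Fix the displacements so small that $\Delta_J$ is positive on $W$, apart from its zeros $w_J^\circ$ and $w_J^*$. Let $F(n_2)$ be the number of facets of $\operatorname{conv}W$. It does not depend on $n_1$.

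In the plane, choose five distinct points $p_{I1},\dots,p_{I5}$ in patch $I$. Let $Y_I$ be a quadratic that vanishes at the first four and equals one at the fifth. A product of two affine functions will do. No three of the points are collinear, so $z_I$ and $Y_I$ span the quadratics in $x$ that vanish at the first four.

For a small $\theta>0$, let the points depend on a parameter $s$ by

$$p_{Ik}(s)=p_{Ik}\quad(k\le4),\qquad p_{I5}(s)=p_{I5}+\theta s\,(p_{I5}-c_I).$$

### 2. The polytope

Let $\mathcal P_3\subset\mathbb R^3$ be the convex hull of the $10n_1$ points $(p_{Ik}(0),0)$ and $(p_{Ik}(1),1)$. By Euler's formula, it has at most $20n_1$ facets. Put

$$\mathcal P=\{(x,w):w\in\operatorname{conv}W,\ (x,s(w))\in\mathcal P_3\}. \tag{D2}$$

This polytope has nonempty interior and at most $20n_1+F(n_2)$ facets.

The slice of $\mathcal P_3$ at height $s$ is the convex hull of the points $(1-s)p(0)+sp'(1)$, where $p$ and $p'$ run over all $p_{Ik}$. These points depend affinely on $s$. Hence $\mathcal P$ is the convex hull of the finitely many points

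$$\big((1-s(w))\,p(0)+s(w)\,p'(1),\ w\big),\qquad w\in W. \tag{D3}$$

### 3. The quadrics

For each pair $(I,J)$, let

$$Z_{IJ}(x,w)=z_I(x)+2\theta\,[\gamma Y_I(x)+\beta z'_J(w)].$$

The constants $\gamma$ and $\beta$ are determined by requiring $Z_{IJ}$ to vanish at the two points

$$\big(p_{I5}(s(w)),\,w\big),\qquad w=w_J^\circ,\ w_J^*. \tag{D4}$$

Since $z_I(p_{I5}(s))=-2\theta s-\theta^2s^2$, we have $\gamma\to s(w_J^\circ)$ and $\beta\to\beta_J>0$ as $\theta\to0$. For small $\theta$, the function $Z_{IJ}$ is therefore strictly concave. At the points (D3), there are three cases.

1. If $p=p'=p_{Ik}$ with $k\le4$, its value is $2\theta\beta z'_J(w)\ge0$. Equality holds exactly for $w\in W_J$.
2. If $p=p'=p_{I5}$, then $Z_{IJ}/(2\theta)\to\Delta_J(w)$. For small $\theta$, the value is positive except at the points (D4).
3. Otherwise its value tends to $z_I((1-s)p+sp')$. This is positive by strict concavity if $p\ne p'$, and by the choice of patches if $p=p'$.

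Fix $\theta$ small enough for all pairs. By strict concavity, $Z_{IJ}\ge0$ on $\mathcal P$, and all its zeros in $\mathcal P$ are vertices. Its zero set $U_{IJ}$ consists of $\{p_{I1},\dots,p_{I4}\}\times W_J$ and the two points (D4). These sets are pairwise disjoint.

We next show that a quadratic $H$ vanishing on $U_{IJ}$ is a multiple of $Z_{IJ}$. For $k\le4$, the function $H(p_{Ik},\cdot)$ vanishes on $W_J$, so it equals $bz'_J$. The number $b$ is independent of $k$, because the terms of degree two in $w$ do not involve $x$.

It follows that $H-bz'_J$ is affine in $w$. Its coefficients of $w$ are affine functions of $x$ that vanish at four noncollinear points, so they are zero. What remains is a quadratic in $x$ vanishing at $p_{I1},\dots,p_{I4}$. Hence $H$ lies in the span of $z_I$, $Y_I$, and $z'_J$.

Subtract a multiple of $Z_{IJ}$ to remove the coefficient of $z_I$. The first point in (D4) then forces the coefficient of $Y_I$ to vanish, and the second does the same for $z'_J$. Thus the matrices $uu^\top$, $u\in U_{IJ}$, have a one-dimensional annihilator, and

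$$D_{IJ}=D-1. \tag{D5}$$

### 4. Choice of an inner product

To obtain a PMM, we need an inner product for which all the vectors involved have nonnegative Gram matrix.

Discard one pair $(I,J)$. One of its zeros is a vertex of $\mathcal P$ that belongs to no remaining zero set. Cutting off this vertex gives a linear hyperplane in $\mathbb R^m$ that meets the interior of $\mathcal K$ and has all remaining zeros strictly on one side.

Choose a basis $e_2,\dots,e_m$ of this hyperplane in the interior of $\mathcal K$. Complete it by a vector $e_1$ on the side of the zeros. After subtracting a large multiple of $e_2+\dots+e_m$ from $e_1$, all coordinates of all remaining zeros are positive. Now multiply $e_1$ by a small $\kappa>0$ and declare the basis orthonormal.

Let the $g_p$ represent fixed facet functionals of $\mathcal K$ in these coordinates. Their last $m-1$ coordinates are positive and independent of $\kappa$, while their first coordinates are $O(\kappa)$. Their mutual inner products are therefore positive for small $\kappa$. The zeros have positive inner products with one another. They have nonnegative inner products with the $g_p$, because they lie in $\mathcal K$.

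Add one spare symbol that carries $e_2,\dots,e_m$ and a unit vector $u_0$ along one of the zeros. The full Gram matrix is nonnegative. It is irreducible, because each of $e_2,\dots,e_m$ has positive inner product with all zeros and probes.

As $\kappa\to0$, we have $u_0\to e_1$ in coordinates. Choosing $\kappa$ small and then shrinking the vectors of all other symbols makes $\sum_xv_xv_x^\top$ arbitrarily close to the identity. Hence $\lambda_m$ can be made arbitrarily close to one.

### 5. Counting

The model uses at most $n_1n_2+20n_1+F(n_2)$ symbols. By (C2) and (D5), every reversible HMM with the same $C^{(y)}$ has at least $(D-1)(n_1n_2-1)$ states.

Given a large $N$, take $n_1=\lfloor(N-F(n_2))/(n_2+20)\rfloor$ and assign any unused symbols to copies of a probe. Then

$$\liminf_{N\to\infty}\frac{R(m,N)}N\ge(D-1)\frac{n_2}{n_2+20}.$$

Letting $n_2\to\infty$ completes the proof.

## APPENDIX E: PROOF OF Eqs. (12) and (14)

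Entropies $H$ are measured in bits. Fix $0<\eta<1/10$, and let $h$ be the binary entropy of $\eta$.

### 1. An entropy inequality

For independent random vectors $a,b$ in $\mathcal X=\{\pm1\}^\ell$, put $\xi=a\cdot b/\sqrt\ell$. Then

$$H(a)+H(b)\le\ell\left(1+\sqrt{\mathbb E\xi^2}\right). \tag{E1}$$

Anticoncentration statements of this kind are known from the gap-Hamming problem.[22] We include a proof of the form that we need.

Let $a'_k=a_k-\mathbb E[a_k|a_{<k}]$ and $b'_k=b_k-\mathbb E[b_k|b_{>k}]$. Denote their standard deviations by $\sigma_k,\tau_k\in[0,1]$. The products $a'_kb'_k$ are orthogonal and have norms $\sigma_k\tau_k$.

We have $\mathbb E[a_ja'_k]=0$ for $j<k$ and $\mathbb E[b_jb'_k]=0$ for $j>k$. Thus $\mathbb E[(a\cdot b)a'_kb'_k]=\sigma_k^2\tau_k^2$, and Bessel's inequality gives $\sum_k\sigma_k^2\tau_k^2\le\ell\,\mathbb E\xi^2$.

The entropy of a $\pm1$ variable is at most its standard deviation. Apply the chain rule in opposite orders to $a$ and $b$, followed by Jensen's inequality. This yields

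$$H(a)+H(b)\le\sum_k(\sigma_k+\tau_k)\le\ell+\sum_k\sigma_k\tau_k.$$

The Cauchy–Schwarz inequality gives (E1).

### 2. Two stochastic matrices of low rank

Let $g$ be a standard normal variable. Choose a polynomial $p$ with $\mathbb E[g^2p(g)^2]<\eta^2\,\mathbb E[p(g)^2]$. To obtain one, approximate the indicator of $[-\eta/2,\eta/2]$ in $L^2$ with weight $(1+g^2)\exp(-g^2/2)$, where polynomials are dense.

Let $\nu$ be the distribution on $\mathcal X^2$ proportional to $p(\xi)^2$. Then $S_0=2^\ell\nu$ is a symmetric stochastic matrix. Under the uniform distribution, the moments of $\xi$ converge to those of $g$. Also, $p(\xi)^2$ is bounded by a polynomial in $\ell$. For large $\ell$ it follows that

$$\mathbb E_\nu\xi^2<\eta^2,\qquad\max\nu\le2^{-(2-\eta)\ell}. \tag{E2}$$

Let $B_0$ be the stochastic matrix that keeps a uniformly chosen set of $\lfloor\eta\ell\rfloor$ coordinates and resamples the others uniformly.

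Both matrices have the characters $\prod_{k\in I}a_k$ as eigenfunctions, with eigenvalue one for $I=\emptyset$. For $B_0$, the eigenvalue is the probability that all of $I$ is kept. It vanishes for $|I|>\eta\ell$, and it tends to $\eta^{|I|}$ for fixed $|I|$.

For $S_0$, the eigenvalue $\hat s_I$ vanishes if $|I|>2\deg p$. Parseval's identity and permutation symmetry give $\binom\ell{|I|}\hat s_I^2=O(1)$. Hence $\hat s_I=O(\ell^{-1/2})$ for $1\le|I|\le2\deg p$.

Fix $\ell$ so large that (E2) holds and each eigenvalue of $B_0$ is at least the corresponding $|\hat s_I|$. The tensor powers $S=S_0^{\otimes n}$ and $B=B_0^{\otimes n}$ inherit this domination, so

$$\begin{pmatrix}B&S\\S&B\end{pmatrix}\succeq0,\qquad\operatorname{rank}S\le\operatorname{rank}B\le2^{h\ell n}. \tag{E3}$$

The block matrix has rank at most $2\operatorname{rank}B$.

### 3. Separation from small mixtures

Consider two pairs of variables, each variable taking values in $\mathcal X^n$. Under the *target distribution*, the pairs are independent and each has law $\nu^{\otimes n}$.

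Consider also a mixture of $r\le2^{(2-9\eta)\ell n}$ distributions. Assume that in each component the two members of the first pair are independent, and so are the two members of the second.

*We claim that there is a set $\mathcal B$ with target probability $1-o(1)$ and mixture probability $o(1)$ as $n\to\infty$, uniformly over all such mixtures.* This is a strong converse of the kind known for Wyner's common information.[23]

Put $\varphi(a,b)=\ell[1+\eta/2+\xi^2/(2\eta)]$. By (E1), $H(\alpha)+H(\beta)\le\mathbb E_{\alpha\otimes\beta}\varphi$ for all distributions $\alpha,\beta$ on $\mathcal X$. By (E2), $\mathbb E_\nu\varphi<(1+\eta)\ell$. Consider

$$\Psi(\zeta)=\sum_{a,b}(\alpha_a\beta_b)^{1-\zeta}\,2^{-\zeta[\varphi(a,b)+\eta\ell]}.$$

We have $\Psi(0)=1$ and $\Psi'(0)\le-\eta\ell\ln2$. The second derivative is bounded on $[0,1/2]$ uniformly in $\alpha$ and $\beta$, because $\sqrt x\ln^2x$ is bounded on $(0,1]$. There is therefore a fixed $\zeta\in(0,1/2)$ with $\Psi(\zeta)\le1$ for all $\alpha,\beta$.

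Equivalently, the matrix with entries $2^{-\zeta(\varphi+\eta\ell)}$ is a contraction from the $1/(1-\zeta)$-norm to the $1/\zeta$-norm. Contractions from a $q$-norm to a $q'$-norm with $q\le q'$ remain contractions under tensor products, by Minkowski's inequality.[24] For arbitrary distributions $\alpha,\beta$ on $\mathcal X^n$, we obtain

$$\sum_{a,b}(\alpha_a\beta_b)^{1-\zeta}\,2^{-\zeta[\Phi(a,b)+\eta\ell n]}\le1, \tag{E4}$$

where $\Phi$ is the sum of $\varphi$ over the $n$ blocks.

Call a pair *typical* if $\Phi\le(1+\eta)\ell n$. Call it *heavy* for a component if its probability in that component is at least $2^{-(1+3\eta)\ell n}$. By (E4), the typical pairs that are not heavy have total probability at most $2^{-\zeta\eta\ell n}$ in that component.

Let $\mathcal B$ consist of the outcomes in which both pairs are typical and there is no component for which both are heavy. Its mixture probability is at most $2\cdot2^{-\zeta\eta\ell n}$.

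Under the target distribution, both pairs are typical with probability tending to one, by the law of large numbers. Each component makes both pairs heavy for at most $2^{2(1+3\eta)\ell n}$ outcomes. By (E2), all these outcomes together have target probability at most

$$r\,2^{2(1+3\eta)\ell n}\,2^{-2(2-\eta)\ell n}\le2^{-\eta\ell n}.$$

This proves the claim.

### 4. The projected Markov model

Write $n=n_1+n_2$, $M=2^{\ell n_1}$, and $Y=2^{\ell n_2}$. We use variables $i_\pm\in\mathcal X^{n_1}$, $y_\pm\in\mathcal X^{n_2}$, and $w_\pm\in\mathcal X^n$. The states form five layers along a path. Each symbol reports the layer together with the variables in the last column.

| Layer | State | Observed |
|---|---|---|
| $0$ | $(i_-,i_+,y_-,y_+)$ | $(y_-,y_+)$ |
| $\pm1$ | $(i_\pm,w_\pm)$ | $w_\pm$ |
| $\pm2$ | $i_\pm$ | $i_\pm$ |

Both edges on side $\pm$ have $i_\pm$ as their *kept variable*. The edge between layers $0$ and $\pm1$ also has a *linked variable*, which is $(i_\mp,y_\pm)$ in layer $0$ and $w_\pm$ in layer $\pm1$. One step of the chain is as follows.

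1. Choose uniformly an edge at the current layer. Cross it with probability $1/2$, and otherwise stay in the layer.
2. Leave the kept variable of that edge unchanged.
3. If the edge has a linked variable, draw its new value from its old value, using $S$ when crossing and $B$ when staying.
4. Draw any remaining variable of the new state uniformly.

Give each layer a probability proportional to its degree, spread uniformly over its states. The joint distribution of two successive states is then a sum of four matrices, one for each edge.

An inner edge contributes a positive multiple of the block matrix in (E3), tensored with the $M\times M$ identity. An outer edge contributes a positive multiple of the $2\times2$ all-ones matrix, tensored with the same identity. In both cases, any remaining variable is attached uniformly to rows and columns, which preserves symmetry, semidefiniteness, and rank.

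The chain is thus reversible, has nonnegative spectrum, and has rank at most $6M\,2^{h\ell n}$. It is irreducible, because $B$ is irreducible, so that moves within layer $0$ connect that layer, and every state can reach layer $0$. If $M\le Y$, it uses at most $5Y^2$ symbols.

Call a window of five steps a *passage* if its layers are $-2,-1,0,1,2$. The symbols of a passage correspond bijectively to the two pairs

$$\big(w_-,(i_+,y_-)\big),\qquad\big((i_-,y_+),w_+\big). \tag{E5}$$

In the PMM, conditioned on a passage, these pairs have the target distribution.

In any HMM, the first two symbols, the middle symbol, and the last two symbols of a window are independent given the middle hidden state. Conditioning on a passage preserves this independence, since a passage is an intersection of conditions on the three parts. Given the middle state, the two members of each pair in (E5) are therefore independent.

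For $r\le(MY)^{2-9\eta}$, part 3 now provides a set $\mathcal B$ of passages with probability $o(1)$ in the HMM and conditional probability $1-o(1)$ in the PMM. If the HMM produces no passages, take $\mathcal B$ to be all passages.

The layers form a fixed irreducible five-state chain. Choose $L$, depending only on $\varepsilon$, so that a window of length $L$ contains a passage with probability at least $1-\varepsilon/2$. By a union bound over positions, the window contains a member of $\mathcal B$ with probability at least $1-\varepsilon/2-o(1)$ in the PMM, and with probability $o(1)$ in the HMM. Thus $d_L\ge1-\varepsilon$ for large $n$.

### 5. Choice of parameters

Choose $\eta$ so small that $hA<1$ and $(1-2h)(1-9\eta/2)>1-\varepsilon$. Let $Y$ and $M$ be the largest powers of $2^\ell$ with

$$5Y^2\le N,\qquad6MN^h\le m.$$

For large $m$ and $m^2\le N\le m^A$, both exist and $M\le N^{1/2-h}\le Y$. Since $2^{\ell n}=MY\le N$, the model has rank at most $m$ and uses at most $N$ symbols.

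Moreover, $(MY)^2\ge c\,m^2N^{1-2h}\ge c\,(Nm^2)^{1-2h}$, where $c>0$ depends only on $\ell$. For large $m$ this gives $(MY)^{2-9\eta}\ge(Nm^2)^{1-\varepsilon}$, which proves Eq. (12).

For Eq. (14), omit the variables $y_\pm$, so that $M=2^{\ell n}$. Up to normalization, the target distribution of (E5) is the matrix with rows $(i_-,w_-)$, columns $(i_+,w_+)$, and entries

$$S(w_-,i_+)S(i_-,w_+)=\sum_{j_-,j_+}\big[\delta_{i_-j_-}S(w_-,j_+)\big]\big[S(j_-,w_+)\delta_{j_+i_+}\big].$$

It is thus a product of two nonnegative square matrices, each of rank at most $M^{1+h}$. A decomposition into nonnegative rank-one terms is a mixture of the kind considered in part 3. For large $n$, it must therefore have more than $M^{2-9\eta}$ terms.

Place the two factors on the superdiagonal of a $3\times3$ block matrix $X$ whose other blocks are zero. Then $\operatorname{rank}X\le2M^{1+h}$, and $X^2$ contains their product as a block. Taking $\eta$ small and $n$ maximal with $2M^{1+h}\le m$ proves Eq. (14).

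---

[1] J.-H. Prinz, H. Wu, M. Sarich, B. Keller, M. Senne, M. Held, J. D. Chodera, C. Schütte, and F. Noé, J. Chem. Phys. **134**, 174105 (2011).

[2] F. Noé, H. Wu, J.-H. Prinz, and N. Plattner, J. Chem. Phys. **139**, 184114 (2013).

[3] H. Wu, J.-H. Prinz, and F. Noé, J. Chem. Phys. **143**, 144101 (2015).

[4] H. Jaeger, Neural Comput. **12**, 1371 (2000).

[5] M. Fox and H. Rubin, Ann. Math. Stat. **39**, 938 (1968).

[6] S. W. Dharmadhikari and M. G. Nadkarni, Ann. Math. Stat. **41**, 207 (1970).

[7] A. Heller, Ann. Math. Stat. **36**, 1286 (1965).

[8] M. Vidyasagar, Math. Control Signals Syst. **23**, 1 (2011).

[9] M. Fanizza, J. Lumbreras, and A. Winter, "Quantum theory in finite dimension cannot explain every general process with finite memory," arXiv:2209.11225 (2022).

[10] S. M. Siddiqi, B. Boots, and G. J. Gordon, "Reduced-rank hidden Markov models," arXiv:0910.0902 (2009).

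[11] I. Kontoyiannis and S. P. Meyn, "Approximating a diffusion by a finite-state hidden Markov model," arXiv:0906.0259 (2009).

[12] N. Berglund, "Reducing metastable continuous-space Markov chains to Markov chains on a finite set," arXiv:2303.12624 (2023).

[13] M. Aznagulov, "How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains," arXiv:2611.27406 (2026).

[14] H. Richter, Bl. Dtsch. Ges. Versicherungsmath. **3**, 147 (1957); C. Bayer and J. Teichmann, Proc. Am. Math. Soc. **134**, 3035 (2006).

[15] S. Hayakawa, H. Oberhauser, and T. Lyons, "Positively weighted kernel quadrature via subsampling," arXiv:2107.09597 (2021).

[16] F. Barioli and A. Berman, Linear Algebra Appl. **363**, 17 (2003).

[17] M. Kwan, L. Sauermann, and Y. Zhao, "Extension complexity of low-dimensional polytopes," arXiv:2006.08836 (2020).

[18] L. B. Beasley and T. J. Laffey, Linear Algebra Appl. **431**, 2330 (2009).

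[19] N. Gillis and F. Glineur, "On the geometric interpretation of the nonnegative rank," arXiv:1009.0880 (2010).

[20] I. M. Bomze, W. Schachinger, and R. Ullrich, SIAM J. Matrix Anal. Appl. **36**, 20 (2015).

[21] J. H. Drew, C. R. Johnson, and R. Loewy, Linear Multilinear Algebra **37**, 303 (1994).

[22] A. Chakrabarti and O. Regev, SIAM J. Comput. **41**, 1299 (2012); A. Rao and A. Yehudayoff, "Anti-concentration and the exact gap-Hamming problem," arXiv:2201.01374 (2022).

[23] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975); L. Yu and V. Y. F. Tan, IEEE Trans. Inf. Theory **64**, 3616 (2018).

[24] W. Beckner, Ann. Math. **102**, 159 (1975).
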